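\documentclass[a4paper,10pt]{article}

\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage{hyperref}

\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\EE}{\mathcal E}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\tp}{\mathsf{top}}
\newcommand{\bribed}{\textsf{bribed}\xspace}
\newcommand{\unreached}{\textsf{unreached}\xspace}
\newcommand{\CN}{\textsc{Constructive Control over Network}\xspace}
\newcommand{\DCN}{\textsc{Destructive Control over Network}\xspace}
\newcommand{\BCN}{\textsc{Budgetless Constructive Control over Network}\xspace}
\newcommand{\BDCN}{\textsc{Budgetless Destructive Control over Network}\xspace}
\newcommand{\XC}{\textsc{Exact 3-Cover}\xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
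\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{probdefinition}{Problem Definition}

\title{A Short Proof for Voter Participation Control\\
on Networks of Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online poll spreads through a social network from friend to friend, so a
voter who is bribed to abstain may also keep others from voting. De, Dey and
Sanyal asked whether a controller with a budget can use this to make a target
candidate the unique plurality winner (constructive control), or to give some
rival strictly more votes than the target (destructive control). Their main
result is that on networks of bounded treewidth the destructive problem is
solvable in polynomial time, and so is the constructive problem when the number
of candidates is bounded.

We give one short, self-contained proof of both statements. Each participant
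declares when and from whom she received the poll. These declarations can be
checked edge by edge, so the algorithm never has to track connected components.
For $n$ voters, $m$ candidates and a given tree decomposition of width
$w\ge1$, we solve the destructive problem in time $m\cdot n^{O(w)}$ and the
constructive problem in time $n^{O(w+m)}$. The latter improves the earlier
exponent $O(mw)$. We also give short proofs of the two accompanying hardness
theorems.
\end{abstract}

\section{Introduction}

Election control asks how far the outcome of a vote can be changed by changing
who takes part in it. The question has a distinctive form for polls on social
networks. One voter starts the poll, and anyone else can vote only after one of
her friends has done so. If some voters are paid to abstain, the electorate
shrinks to the connected component of the initiator in what is left of the
network. De, Dey and Sanyal~\cite{DDS} introduced this model. They gave control
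algorithms for networks of bounded treewidth, with a bounded number of
candidates in the constructive case.

Most of their proof is about connectivity. Their dynamic programs store how the
components of a partial solution partition a bag, together with vote counts for
each part, and must follow these components as they merge. This paper removes
that work. We label each participant with her depth and her parent in a
breadth-first search tree. Being the component of the initiator then becomes a
condition on the two labels at the ends of each edge, and the cheapest such
labelling is found by eliminating the voters one at a time.

\section{Related Work}

The complexity of election control was first studied by Bartholdi et
al.~\cite{BTT}; see Chen et al.~\cite{Chen} for a recent survey. The problems
considered here, and the original versions of our four theorems, are due to De
et al.~\cite{DDS}. We know of no other proof of these theorems. Gaspers et
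al.~\cite{GNNW} studied a different model of social polls on networks of bounded
treewidth. Like us, they compute all achievable vote counts, and handle many
candidates by comparing two at a time. Chechik et al.~\cite{CJPP} and Dey et
al.~\cite{DKS} gave treewidth algorithms for related problems on connected
subgraphs.

Both of our tools are known. The depth and parent labels are those that Bayati
et al.~\cite{Bayati} used to make connectivity local in a message-passing
algorithm for Steiner trees. They are also the standard certificate for a
spanning tree in distributed computing; see Korman et al.~\cite{KKP}. Variable
elimination goes back at least to Bertel\`e and Brioschi~\cite{BB}, and
Dechter~\cite{Dechter} developed it under the name bucket elimination. Marx et
al.~\cite[Section~5.1]{MMNT} treat pairwise constraints together with global
size constraints on graphs of bounded treewidth. What we add is the observation
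that these tools suffice for poll control. We prove everything that we need
about them.

\section{Preliminaries and problem definitions}
\label{sec:prelims}

We write $[g]=\{1,\ldots,g\}$ and $[g]_0=[g]\cup\{0\}$. Graphs are simple and
undirected.

\begin{probdefinition}
\label{def:control}
An instance $(\CC,\VV,\tau,\GG,c,x,\pi,\BB)$ consists of a set $\CC$ of $m$
candidates, a set $\VV$ of $n$ voters, their votes $\tau:\VV\to\CC$, a graph
$\GG=(\VV,\EE)$, a target $c\in\CC$, an initiator $x\in\VV$, costs
$\pi:\VV\to\mathbb R_{\ge0}$ and a budget $\BB\in\mathbb R_{\ge0}$. Bribing a set
$\WW\subseteq\VV\setminus\{x\}$ costs $\pi(\WW)=\sum_{v\in\WW}\pi(v)$. The voters
who then \emph{participate} are those in the component $\HH_\WW$ of $x$ in
$\GG\setminus\WW$, and only their votes count. We ask whether there is a set
$\WW$ with $\pi(\WW)\le\BB$ such that
\begin{itemize}
\item in \CN, $c$ gets strictly more votes than every other candidate;
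\item in \DCN, some candidate gets strictly more votes than $c$.
\end{itemize}
In the \textsc{Budgetless} versions all costs are zero, so every $\WW$ is
affordable.
\end{probdefinition}

The destructive goal is worded in~\cite{DDS} as another candidate winning
``unambiguously''. The condition above is the one that their algorithm decides.
The wording could also be read as asking for a unique winner other than $c$. We
call this the \emph{unique-winner variant}, and deal with it in
Theorem~\ref{thm:cn} and Proposition~\ref{prop:unique}.

Adding or comparing two costs counts as one step. Every cost that we compute is
a sum of at most $n$ input costs, so for rational inputs such a step takes time
polynomial in the input length.

The only outside result that we use is the NP-completeness of the following
problem~\cite[Problem SP2]{GJ}. It is needed only for the hardness theorems.

\begin{definition}[\XC]
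Given a set $\UU$ of $3\ell$ elements, $\ell\ge1$, and three-element subsets
$S_1,\ldots,S_q$ of $\UU$, decide whether some $\ell$ of them cover $\UU$.
\end{definition}

\subsection{Tree decomposition and treewidth}
\label{sec:tw}

\begin{definition}
A \emph{tree decomposition} of $\GG$ is a tree $T$ with a \emph{bag}
$X_t\subseteq\VV$ at each node $t$, such that every edge of $\GG$ lies within a
bag, and the nodes whose bags contain any given voter form a nonempty subtree.
Its \emph{width} is $\max_t|X_t|-1$. The \emph{treewidth} of $\GG$ is the least
possible width.
\end{definition}

As usual, the given decomposition has polynomially many nodes. We assume that
$n\ge2$ and that the width is $w\ge1$, since otherwise $\GG$ has no edges and
only $x$ votes.

Root $T$ anywhere, and let $\tp(v)$ be the node nearest to the root whose bag
contains $v$. List the voters by non-increasing depth of $\tp(v)$, breaking ties
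arbitrarily, and call this the \emph{elimination order}.

\begin{claim}
\label{clm:order}
If $u$ comes after $v$ in the elimination order and some bag $X_t$ contains
both, then $u\in X_{\tp(v)}$.
\end{claim}

\begin{proof}
Both $\tp(u)$ and $\tp(v)$ lie on the path from $t$ to the root, and $\tp(v)$ is
at least as deep as $\tp(u)$. So $\tp(v)$ lies on the path from $t$ to $\tp(u)$,
all of whose bags contain $u$.
\end{proof}

\section{Our Contribution}

Our main contribution is a single short proof of the two algorithmic theorems
of~\cite{DDS}. We keep their numbering.

\begin{theorem}
\label{thm:dcn}
Given a tree decomposition of $\GG$ of width $w\ge1$, \DCN (as in Problem
Definition~\ref{def:control}) can be solved in time $m\cdot n^{O(w)}$. In
particular, it is solvable in polynomial time on trees.
\end{theorem}

\begin{theorem}
\label{thm:cn}
Given a tree decomposition of $\GG$ of width $w\ge1$, \CN can be solved in time
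$n^{O(w+m)}$. In particular, it is solvable in polynomial time on trees when $m$
is fixed. The same holds for the unique-winner variant of \DCN.
\end{theorem}

The bounds in~\cite{DDS} are $w^{O(w)}n^{O(w)}\mathsf{poly}(n,m)$ and
$w^{O(w)}n^{O(mw)}\mathsf{poly}(n,m)$ respectively. Thus Theorem~\ref{thm:dcn}
matches the first and Theorem~\ref{thm:cn} improves the second. The earlier
proof uses two dynamic programs, each with four update rules. Ours uses one
procedure, and needs no nice tree decompositions, partitions of bags, counts for
separate components, or corrections for double counting.

Can the restrictions on $m$ and $w$ be dropped? The two hardness theorems
of~\cite{DDS} say that they cannot, unless $\mathrm{P}=\mathrm{NP}$. We prove
them by trimmed versions of the reductions given there.

\begin{theorem}
\label{thm:tree}
\BCN is NP-complete on trees, when the number of candidates is part of the input.
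\end{theorem}

\begin{theorem}
\label{thm:two}
On general graphs, \BCN and \BDCN are NP-complete already for $m=2$.
\end{theorem}

Finally, unless $\mathrm{P}=\mathrm{NP}$, neither Theorem~\ref{thm:dcn} nor its
counterpart in~\cite{DDS} can hold under the other reading of the destructive
goal.

\begin{proposition}
\label{prop:unique}
The unique-winner variant of \DCN is NP-hard on trees, when the costs and the
number of candidates are part of the input.
\end{proposition}

\section{Algorithm for Constructive Control over Network}

This section proves Theorem~\ref{thm:cn}. The \emph{tally} of a set of voters is
the vector $s\in[n]_0^{\CC}$ that counts their votes for each candidate. Let
\[
\opt(s)=\min\{\pi(\WW)\;:\;\WW\subseteq\VV\setminus\{x\}
\text{ and $\HH_\WW$ has tally } s\},
\]
where $\min\emptyset=\infty$.

\begin{lemma}
\label{lem:main}
Given a tree decomposition of $\GG$ of width $w\ge1$, all the values $\opt(s)$
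can be computed in time $n^{O(w+m)}$.
\end{lemma}

We describe the sets $\HH_\WW$ by labels, write down one small table for each
voter and each edge, and then combine these tables into one.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
A voter $v\ne x$ may be labelled \bribed, or \unreached, or with a pair $(d,p)$
consisting of a \emph{depth} $d\in[n]$ and a neighbour $p$ of $v$, her
\emph{parent}. The only label of $x$ is $(0,x)$. So each voter has at most
$n(n-1)+2\le n^2$ possible labels. Voters labelled with a pair are
\emph{active}. A labelling of $\VV$ is \emph{valid} if, whenever $u$ has label
$(d,p)$ and $v$ is a neighbour of $u$,
\begin{enumerate}
\item[(a)] $v$ is not labelled \unreached, and
\item[(b)] if $v=p$, then $v$ is active and has depth $d-1$.
\end{enumerate}

\begin{claim}
\label{clm:labels}
For every $\WW\subseteq\VV\setminus\{x\}$ there is a valid labelling in which
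$\WW$ is the set of voters labelled \bribed. In every such labelling, the set of
active voters is $\HH_\WW$.
\end{claim}

\begin{proof}
Take a breadth-first search tree of $\HH_\WW$ rooted at $x$, and label each of
its other vertices with its depth and parent. Label $\WW$ \bribed and all
remaining voters \unreached. This labelling is valid.

Now take any valid labelling with bribed set $\WW$. Start at an active voter and
move repeatedly to the parent. By (b), the walk stays among active voters and
the depth falls at each step, so it arrives at $x$. Hence all active voters lie
in $\HH_\WW$. Conversely, $x$ is active, and by (a) every neighbour of an active
voter is active or in $\WW$. Hence all of $\HH_\WW$ is active.
\end{proof}

\subsection*{Initialization}

A \emph{table} has a \emph{scope} $S\subseteq\VV$ and a list of \emph{rows}
$(f,s,k)$, where $f$ is a labelling of $S$, $s$ is a tally and $k$ is a cost. A
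\emph{selection} from a family of tables picks one row from each table, so that
the labellings agree wherever the scopes overlap. Its tally and cost are the
sums over the rows picked. We start with the following family.
\begin{itemize}
\item Each voter $v$ has a table with scope $\{v\}$ and one row for each of her
labels. The tally is one vote for $\tau(v)$ if the label is a pair, and zero
otherwise. The cost is $\pi(v)$ if the label is \bribed, and zero otherwise.
\item Each edge $\{u,v\}$ has a table with scope $\{u,v\}$ and one row for each
labelling of $u$ and $v$ that satisfies (a) and (b) in both directions. All its
tallies and costs are zero.
\end{itemize}
Selections from this family are just valid labellings. So
Claim~\ref{clm:labels} gives
\begin{equation}
\text{for every $s$, the least cost of a selection with tally $s$ is $\opt(s)$.}
\tag{$*$}\label{eq:inv}
\end{equation}

\subsection*{Combining the tables}

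We use three operations.
\begin{description}
\item[Merge.] Replace two tables with scopes $S$ and $S'$ by one with scope
$S\cup S'$. It has the row $(f\cup f',\,s+s',\,k+k')$ for each row $(f,s,k)$ of
the first and each row $(f',s',k')$ of the second such that $f$ and $f'$ agree
on $S\cap S'$.
\item[Erase.] If a voter lies in the scope of only one table, remove her from
that scope and from the labellings in its rows.
\item[Prune.] Among the rows of a table with the same labelling and tally, keep
only one of least cost.
\end{description}
Each operation preserves \eqref{eq:inv}. Picking a merged row is the same as
picking two rows that agree. An erased label was not being compared with any
other. A pruned row can be replaced, in any selection, by the row that was kept.

The algorithm takes the voters in elimination order. At the turn of $v$, it
merges all tables whose scopes contain $v$, two at a time, and then erases $v$.
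After the last turn all scopes are empty, and it merges the remaining tables
into one. It prunes after every merge and every erasure. By \eqref{eq:inv},
$\opt(s)$ is the cost of the row with tally $s$ in the final table, or $\infty$
if there is no such row.

\subsection*{Running time}

Every scope is contained in a bag. This is true initially. Suppose that it is
true when the turn of $v$ begins. All earlier voters have been erased, so any
other voter in a scope with $v$ comes after $v$ and shares a bag with $v$. By
Claim~\ref{clm:order}, all scopes merged in this turn lie in $X_{\tp(v)}$, and
hence so do all scopes created in it.

Thus scopes have at most $w+1$ voters. Tallies stay in $[n]_0^{\CC}$, because
each vote enters through just one initial table. A pruned table therefore has at
most
\[
R=n^{2(w+1)}(n+1)^m
\]
rows. There are $n+|\EE|-1$ merges and $n$ erasures. Each of them, with the
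pruning that follows, takes time $R^2\,\mathsf{poly}(n,m)$. The total is
$n^{O(w+m)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cn}]
Apply Lemma~\ref{lem:main} and inspect the $(n+1)^m$ tallies. Accept if and only
if some $s$ with $\opt(s)\le\BB$ makes $c$ the unique winner. For the
unique-winner variant, look instead for such an $s$ with a unique winner other
than $c$.
\end{proof}

\section{Algorithm for Destructive Control over Network}

No second algorithm is needed, since comparing the target with one rival takes
only three candidates.

\begin{proof}[Proof of Theorem~\ref{thm:dcn}]
Fix a rival $c'\ne c$, and transfer all votes for candidates other than $c$ and
$c'$ to a single dummy candidate. For each $\WW$, this changes neither
$\pi(\WW)$ nor the votes of $c$ and $c'$ in $\HH_\WW$. Apply
Lemma~\ref{lem:main} to this three-candidate instance, and test whether
$\opt(s)\le\BB$ for some $s$ with $s_{c'}>s_c$. Accept if and only if the test
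succeeds for one of the $m-1$ rivals. The time is
$m\cdot n^{O(w+3)}=m\cdot n^{O(w)}$.
\end{proof}

\section{Hardness results for 2 candidates}

The budgetless problems are in NP, with $\WW$ as the certificate. Here and in
the next section we prove hardness by reduction from \XC.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\CC=\{0,1\}$. Constructive control with target $1$ and destructive control
with target $0$ both ask whether $1$ can get more votes than $0$.

\subsection*{The reduction}
Take a path of $2\ell-1$ voters for $0$, starting at $x$. For each $S_i$, add a
\emph{set voter} for $0$, adjacent to the last voter of the path. For each
element of $\UU$, add an \emph{element voter} for $1$, adjacent to the voters of
the sets that contain it.

\subsection*{Correctness of the reduction}
We show that a cover by $\ell$ sets exists if and only if $1$ can be made to
beat $0$.
\begin{description}
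\item[(If)] Suppose that $1$ beats $0$ with $k$ set voters and $e$ element
voters participating. Then $e\ge1$, so the whole path participates, and
$e\ge2\ell+k$. Every participating element voter is adjacent to a participating
set voter, so $e\le3k$, which gives $k\ge\ell$. Also $e\le3\ell$, which gives
$k\le\ell$. Hence $k=\ell$ and $e=3\ell$, and the participating sets cover
$\UU$.
\item[(Only If)] Bribe the set voters outside the cover. Then $1$ gets $3\ell$
votes and $0$ gets $3\ell-1$.\qedhere
\end{description}
\end{proof}

\section{Hardness of Budgetless Constructive Control over Network for trees}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
The candidates are the elements of $\UU$, the target $c$, and one further
candidate $d$.

\subsection*{The reduction}
Take a path starting at $x$ that consists of $\ell+1$ voters for $d$ followed by
two voters for $c$. From its last voter hang a path $P_i$ for each $i\in[q]$.
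The path $P_i$ has one voter for each element of $\UU$, then one more voter for
each element of $S_i$, and finally one voter for $c$. The resulting graph is a
tree.

\subsection*{Correctness of the reduction}
We show that a cover by $\ell$ sets exists if and only if $c$ can be made the
unique winner.
\begin{description}
\item[(If)] Suppose that $c$ is the unique winner. Then $c$ has a vote, so all
$\ell+1$ voters for $d$ participate. Let $A$ be the set of indices $i$ such that
all of $P_i$ participates. Candidate $c$ has at most $|A|+2$ votes, so
$|A|\ge\ell$. An element lying in two sets indexed by $A$ would have at least
$|A|+2$ votes, so these sets are pairwise disjoint. As $|\UU|=3\ell$, there are
exactly $\ell$ of them and they cover $\UU$.
\item[(Only If)] Bribe the first voter of $P_i$ for each $S_i$ outside the
cover. Then $c$ gets $\ell+2$ votes and every other candidate gets
$\ell+1$.\qedhere
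\end{description}
\end{proof}

\paragraph*{Remark.}
The reduction for trees in~\cite{DDS} assumes that every element lies in exactly
two sets. That case of \XC is solvable in polynomial time. Indeed, view the sets
as vertices and the elements as edges of a multigraph. An exact cover is a
vertex set containing exactly one end of each edge, and one exists if and only
if the multigraph is bipartite. Our version of the reduction does not need the
assumption.

\begin{proof}[Proof of Proposition~\ref{prop:unique}]
Take the tree above, with all costs $0$ and budget $0$. For each candidate
$b\ne c$, add a new candidate $b'$, and attach to every voter for $b$ a new leaf
of cost $1$ who votes for $b'$. A new leaf cannot be bribed, so she participates
exactly when her neighbour does, and $b$ and $b'$ always tie. Hence only $c$ can
be a unique winner, and it is one for the same affordable sets $\WW$ as before.
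With $d$ as the target, the unique-winner variant therefore has a solution if
and only if the cover exists.
\end{proof}

\section{Conclusion and Open Questions}

Once participants carry a depth and a parent, both treewidth algorithms of De,
Dey and Sanyal follow from one application of variable elimination.
Lemma~\ref{lem:main} finds the cheapest way to reach every tally, so it serves
equally for any goal that can be tested efficiently from the vote counts.

The labels are what keep the proof short, and they also put $w$ in the exponent
of $n$. This proof therefore does not address the question of fixed-parameter
tractability raised in~\cite{DDS}. Nor does it address their question of
approximating the cheapest control on general networks.

\end{document}
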